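# Without Randomness, Collaboration Gives Only a Logarithmic Speedup in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Wang, Saha and Srebro (2023) showed that two-point bandit feedback admits a linear speedup in the number of machines $M$ on high-dimensional Lipschitz convex losses. We ask whether this extends to the hardest problem in their hierarchy, where the adversary knows the random bits or, equivalently, the algorithm is deterministic. It does not, *even if all machines see one fixed loss and communicate after every step*. In that setting the min-max average regret is $\Theta(\min\{1,\sqrt{d/(T\log M)}\})$, for horizons $T$ up to order $d^2/(\log M\log(Md))$ and for $M$ ranging from order $\log^2T$ to $e^{\Omega(d)}$.

At high accuracy $\epsilon$, polynomially many machines need $\tilde\Omega(d^2\log(1/\epsilon))$ steps. This strengthens the recent near-quadratic lower bound for deterministic derivative-free optimization from evaluations to *parallel rounds*. With gradient feedback, the same construction gives $\tilde\Omega(d\log(1/\epsilon))$ rounds. A single machine matches both bounds up to logarithmic factors.

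## 1 Introduction

Consider $M$ machines that each query a convex loss at two points per step, for $T$ steps, and incur the average regret

$$\frac1{2MT}\sum_{t\in[T],\,m\in[M],\,j\in[2]} f_t^m(x_t^{m,j})-\min_{\|x^\star\|\le B}\frac1{MT}\sum_{t\in[T],\,m\in[M]}f_t^m(x^\star).\tag{1}$$

Suppose the losses are $G$-Lipschitz on $\mathbb R^d$ and the machines communicate at every step. Patel et al. (2023, Theorem 6.1) bound the expectation of (1) by a constant times

$$\frac{GB}{\sqrt T}+GB\sqrt{\frac d{MT}}.\tag{2}$$

Their algorithm, FedOSGD, averages finite differences along random directions. With $d$ machines, it makes function values as useful as gradients.

This guarantee concerns their problem (P2), in which the random directions are hidden from the adversary. They also formulate a harder problem (P1), in which the adversary sees the randomness. They observe that (P1) is the problem faced by deterministic algorithms, and leave it unstudied.

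One might expect collaboration to replace randomness, since $d$ machines can simply take one coordinate each. With a known smoothness bound, this works (Agarwal, Dekel and Xiao, 2010). We show that for the Lipschitz class in (2), no deterministic scheme comes close.

**Our Contributions.**

- **The Speedup Is at Most Logarithmic.** Every deterministic algorithm has regret $\Omega(GB\min\{1,\sqrt{d/(T\log 2M)}\})$ on some fixed loss, for nearly $d^2$ steps when $M$ is polynomial in $d$ (Corollary 4.2).

- **Near-Optimal Lower Bounds on Parallel Rounds.** Polynomially many machines improve on the best sequential deterministic method by only logarithmic factors, down to exponentially small accuracy. This holds for both function values and gradients (Theorem 4.1).

- **A Matching Algorithm.** A deterministic method attains the $\log M$ speedup, which determines the min-max regret up to numerical constants (Theorem 5.1 and Corollary 5.2).

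## 2 Problem Setting

**Notation.** Norms are Euclidean. We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$ and $\mu$ for the uniform probability measure on it. The symbols $\preceq,\succeq,\cong$ hide numerical constants. A tilde hides powers of $\log(2Md)$.

**Function Class.** As in Patel et al., $\mathcal F^G$ consists of the convex, differentiable, $G$-Lipschitz functions on $\mathbb R^d$.

**Adversary Model.** Our adversary picks a single $f\in\mathcal F^G$ before play and sets $f_t^m=f$ for all $t,m$. There is no noise, drift or heterogeneity. Our lower bounds therefore also apply to (P1) with the adversary class $\mathcal P(\mathcal F^G,\zeta)$ of Patel et al., at every heterogeneity level $\zeta\ge0$.

**Oracle Model.** Under *two-point feedback*, each machine receives the exact values of $f$ at two points per step. Under *first-order feedback*, it receives the value and gradient at one point. Queries may lie anywhere in $\mathbb R^d$.

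**Algorithm Class.** Algorithms are deterministic and computationally unrestricted. The machines share all observations after every $K$ steps, and $T=KR$. We prove the lower bounds for $K=1$, which implies them for every $K$.

**Min-Max Regret.** Let $\mathcal R_{\rm fix}$ be the infimum, over deterministic two-point algorithms, of the supremum of (1) over $f\in\mathcal F^G$. All proofs rescale to $G=B=1$.

**Outline of the paper.** Section 3 reviews earlier bounds. Sections 4 and 5 give the lower and upper bounds. Complete proofs are in the appendices.

## 3 Related Problem Settings and Earlier Bounds

With a fixed loss, a time step is a round of parallel convex optimization. Two lines of work then apply.

**Parallel first-order optimization.** Nemirovski (1994) proved a lower bound of $\Omega((d/\log(2Md))^{1/3}\log(1/\epsilon))$ rounds on the cube. On the ball, Bubeck, Jiang, Lee, Li and Sidford (2019) showed that polynomially many queries per round still require $\tilde\Omega(\min\{\epsilon^{-2},\sqrt d\})$ rounds, even with randomization. They also gave a randomized method with $d^{1/3}\epsilon^{-2/3}$ rounds, up to logarithms. These lower bounds apply to function values too, but capture no extra cost for the missing gradients.

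**Sequential optimization from exact values.** Protasov (1996) gave a deterministic method using $O(d^2\log d\,\log(1/\epsilon))$ evaluations. Kerger (2026) proved that deterministic methods need $\tilde\Omega(d^2)$ evaluations at accuracy of order $d^{-1/2}$. Zhang, Zhang, Qi and Lin (2026) proved a bound of $\Omega(d/(\epsilon^2\log(1/\epsilon)))$ evaluations for $\epsilon\succeq d^{-1/2}$, even with randomization. These results count evaluations, so the number of rounds they force falls by a factor of $M$.

The table compares the best round lower bounds we know with ours. It takes $M$ polynomial in $d$ and $\epsilon$ in the range of Theorem 4.1.

| Feedback | Accuracy | Earlier work | This paper (deterministic) |
|---|---|---|---|
| Values | $\epsilon\ge d^{-1/2}$ | $\tilde\Omega(\min\{\epsilon^{-2},\sqrt d\}+d/(M\epsilon^2))$ | $\tilde\Omega(d/\epsilon^2)$ |
| Values | $\epsilon\le1/d$ | $\tilde\Omega(\sqrt d+d^{1/3}\log\frac1\epsilon+d^2/M)$ | $\tilde\Omega(d^2\log\frac1\epsilon)$ |
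| Gradients | $\epsilon\ge d^{-1/2}$ | $\tilde\Omega(\min\{\epsilon^{-2},\sqrt d\})$ | $\tilde\Omega(1/\epsilon^{2})$ |
| Gradients | $\epsilon\le1/d$ | $\tilde\Omega(\sqrt d+d^{1/3}\log\frac1\epsilon)$ | $\tilde\Omega(d\log\frac1\epsilon)$ |

**Ideas we borrow.** Revealing hidden directions one at a time through a resisting oracle is classical (Nemirovski and Yudin, 1983). Charging about $d$ evaluations per hidden direction parallels the sequential bounds above. Lemma C.1 is a variant of the theorem on power diagrams with prescribed masses (Aurenhammer, Hoffmann and Aronov, 1998). Lemma C.2 is the Brunn–Minkowski proof of concentration (Arias-de-Reyna, Ball and Villa, 1998).

Our algorithm uses nested scales, as in lexicographic differentiation (Nesterov, 2005). It runs dual averaging (Nesterov, 2009) with delayed corrections, in the spirit of error feedback (Stich and Karimireddy, 2020).

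## 4 Collaboration Barely Helps Deterministic Algorithms

Fix $c=10^{-6}$, a constant we have not optimized, and define

$$\bar d=\frac d{\ln(2Md)},\qquad Q(\epsilon)=\bar d\,\ln\Big(1+\frac1{\bar d\epsilon^2}\Big).$$

We always have $Q(\epsilon)\ge\frac12\min\{\epsilon^{-2},\bar d\}$. If $\epsilon\le1/\bar d$, then also $Q(\epsilon)\ge\bar d\ln(1/\epsilon)$.

**Theorem 4.1 (Lower Bounds on Parallel Rounds).** *Let $2Md\le e^{cd}$ and $e^{-cd}\le\epsilon\le c$. Consider a deterministic algorithm on $M$ machines with either*

1. *two-point feedback and $T\le c\,\dfrac d{\ln(2M)}\,Q(\epsilon)$, or*
2. *first-order feedback and $T\le c\,Q(\epsilon)$.*

*Then there is $f\in\mathcal F^G$ on which every queried point $x$ satisfies*

$$f(x)-\min_{\|x^\star\|\le B}f(x^\star)\ge\epsilon GB.$$

The theorem also covers optimization error, since an output point can be queried in one additional step.

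**Corollary 4.2 (At Most a Logarithmic Speedup).** *If $2Md\le e^{cd}$ and $T\le\dfrac{c\,d^2}{2\ln(2M)\ln(2Md)}$, then for every $K$,*

$$\mathcal R_{\rm fix}\succeq GB\min\Big\{1,\sqrt{\frac d{T\ln(2M)}}\Big\}.$$

**Implications of Theorem 4.1 and Corollary 4.2.** The guarantee (2) cannot be extended to (P1). With $d$ machines, FedOSGD reaches any small constant regret in $O(1)$ steps. A deterministic algorithm needs $\Omega(d/\log d)$ steps with those machines, and needs $e^{\Omega(d)}$ machines to finish in $O(1)$ steps.

A single machine matches each row of the table up to logarithms. In order, the matching methods are Theorem 5.1(2), Protasov's method, subgradient descent and the center-of-gravity method.

With gradients and $\epsilon=d^{-1/2}$, deterministic algorithms need $\tilde\Omega(d)$ rounds, while the method of Bubeck et al. uses $\tilde O(d^{2/3})$. Randomization is therefore necessary for that parallel speedup as well.

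**Why do more machines not help?** The values observed so far leave a convex *cell* of possible gradients at each queried point. The adversary can answer $n$ new queries so that all the new cells have exactly a prescribed volume, wherever the queries lie. It lowers this volume by a factor $3n$ per step, so later cells can remove at most half of an earlier one.

After order $d/\log(3n)$ steps, every cell is still large enough to extend far along one common fresh direction. The adversary commits to gradients aligned with that direction and resets the volumes. This can be repeated order $Q(\epsilon)$ times. All answers remain nonnegative, while the loss is negative opposite to a weighted sum of the fresh directions.

**Remark 4.3 (Few Random Bits).** An algorithm using $r$ random bits in total can be run on all its seeds by $2^rM$ deterministic machines. Theorem 4.1, with $M$ replaced by $2^rM$ throughout, then gives one function that defeats every seed. In this form the bound also applies to (P2).

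## 5 A Logarithmic Speedup Is Attainable

A finite difference of a convex function need not approximate its derivative. It does bound the derivative from below at the right endpoint and from above at the left endpoint. If we move to one endpoint and continue at a much smaller scale, that bound remains nearly valid. Algorithm 1 uses this to trap a gradient in a shrinking box.

> **Algorithm 1: Zoom$(x,\delta,J)$**
>
> Initialize $z_0=x$ and $I_i=[-1,1]$ for $i\in[d]$. The $r$-th *cut*, applied to a coordinate $i$, is:
>
> 1. Query $z_{r-1}\pm\delta^re_i$ and set $a_r=\big(f(z_{r-1}+\delta^re_i)-f(z_{r-1}-\delta^re_i)\big)/(2\delta^r)$.
> 2. Split $I_i$ into two closed intervals at its point nearest to $a_r$.
> 3. Keep the upper interval ($\sigma_r=1$) or the lower interval ($\sigma_r=-1$), and set $z_r=z_{r-1}+\sigma_r\delta^re_i$.
>
> **Level $0$.** For each $i$ in turn, cut until $|I_i|\le1/\sqrt d$. Always keep the interval whose image under $u\mapsto\arctan(\sqrt d\,u)$ is shorter.
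>
> **Levels $j=1,\dots,J$.** Cut each coordinate once, keeping the shorter interval.
>
> After level $j$, report the center $\hat g^{\,j}$ of the box $\prod_iI_i$.

The next query pair depends on the current answers through only two bits: the sign $\sigma_r$, and whether the coordinate is finished. A group of $(4^b-1)/3$ machines can therefore perform $b$ cuts in one step, by querying every possible continuation. Algorithm 2 also overlaps the levels, so it does not wait for an accurate gradient before moving.

> **Algorithm 2: FedZoom$(\eta,\delta,J)$**
>
> Form groups of machines numbered $0,\dots,J$. In epoch $p=1,2,\dots$:
>
> 1. Set $x_p=\mathrm{Proj}_{\mathbb B}\big(-\eta\sum_{q<p}\hat g_q^{\,\min\{p-1-q,\,J\}}\big)$, where $\hat g_q^{\,j}$ is reported by Zoom$(x_q,\delta,J)$.
> 2. In parallel, each group $j<p$ performs level $j$ of Zoom$(x_{p-j},\delta,J)$.

**Theorem 5.1 (Deterministic Upper Bounds).**

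1. *If $K=1$ and $M\ge(2+\log_2T)^2$, then Algorithm 2 gives*
$$\mathcal R_{\rm fix}\preceq\frac{GB}{\sqrt T}+GB\sqrt{\frac d{T\ln(2M)}}.$$
2. *For all $M$ and $K$, a non-collaborative algorithm gives*
$$\mathcal R_{\rm fix}\preceq GB\sqrt{\frac{d\ln(2+T/d)}T}.$$

Querying near the origin always gives regret $O(GB)$. Combining this with Theorem 5.1(1) and Corollary 4.2, where $\ln(2M)\le d$, yields the exact rate.

**Corollary 5.2 (Optimal Regret).** *Under the conditions of Corollary 4.2, if $K=1$ and $M\ge(2+\log_2T)^2$, then*

$$\mathcal R_{\rm fix}\cong GB\min\Big\{1,\sqrt{\frac d{T\ln M}}\Big\}.$$

**Implications of Theorem 5.1 and Corollary 5.2.** On a fixed loss, removing randomness replaces the factor $M$ in (2) by $\log M$. For any $K$, and throughout the range of Corollary 4.2, machines that never communicate are optimal up to a factor of order $\sqrt{\ln(2M)\ln(2+T/d)}$.

## 6 Conclusion and Future Work

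For Lipschitz losses, the linear speedup of federated bandit optimization depends on randomness hidden from the adversary, even when the loss never changes. Three questions remain.

1. For $K>1$, our bounds differ by logarithmic factors. Is a communication round worth order $K+\log M$ sequential steps, rather than $K\log M$?
2. Can the logarithmic gaps be closed when $\epsilon^2<1/\bar d$, or when $M$ is constant?
3. Our hard losses have no uniform curvature bound, and our algorithm uses exact arithmetic. How does the speedup depend jointly on smoothness and the precision of the feedback?

## A Proofs of Theorem 4.1 and Corollary 4.2

One model covers both kinds of feedback. An *$(n,L,k)$-algorithm* is a deterministic algorithm that runs for $k$ stages of $L$ steps each. In every step it queries at most $n$ points and receives their values. At the end of each stage, it also receives the gradients at all points queried so far.

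**Lemma A.1.** *Let $n,L,k$ be positive integers, $D\ge1$, $\lambda>0$ and $N=nLk+1$. Suppose that*

$$\text{(a) }100N\le e^{d/(1024D)},\qquad\text{(b) }256Nk(3n)^L\le\lambda(4/3)^d,\qquad\text{(c) }\lambda^2D(e^{k/D}-1)\le\tfrac1{16}.$$

*Then for every $(n,L,k)$-algorithm there is $f\in\mathcal F^1$ that is nonnegative at all its queries and satisfies $\min_{\mathbb B}f\le-\lambda/5$.*

The lemma is proved in Appendix C.

*Proof of Theorem 4.1.* The assumption $2Md\le e^{cd}$ gives $d\ge\bar d\ge10^6$. Set

$$n=2M,\qquad\lambda=5\epsilon,\qquad D=10^{-4}\bar d,\qquad k=\Big\lfloor D\ln\Big(1+\frac1{400D\epsilon^2}\Big)\Big\rfloor.$$

Take $L=\lfloor d/(8\ln(6M))\rfloor$ in case 1 and $L=1$ in case 2. In both cases, $1\le L\le d/8$ and $(3n)^L\le e^{d/8}$.

The expression defining $k$ increases with $D$, and it is at least $1$ when $D=1$. Thus $k\ge1$, and rounding loses at most a factor of two. This gives $k\ge Q(\epsilon)/(2\cdot10^4)$. Also $k\le d\ln(2/\epsilon^2)\le d^2$, so $N\le2Md^3$.

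Condition (c) holds by the choice of $k$. Condition (a) holds because $e^{d/(1024D)}\ge(2Md)^9\ge200Md^3$. For condition (b),

$$256Nk(3n)^L\le(2Md)^6e^{d/8}\le e^{6cd+d/8}\le e^{d/4-cd}\le\lambda(4/3)^d.$$

In case 1, $L\ge d/(48\ln(2M))$. Hence $T\le kL$ in both cases. Pad the algorithm to $kL$ steps and apply Lemma A.1. ∎

*Proof of Corollary 4.2.* Take $\epsilon=\min\{c,\sqrt{cd/(2T\ln(2M))}\}$. The restriction on $T$ gives $\epsilon\ge\min\{c,\bar d^{-1/2}\}\ge1/d\ge e^{-cd}$. Moreover,

$$T\le\frac{cd}{2\ln(2M)}\min\{\epsilon^{-2},\bar d\}\le\frac{cd}{\ln(2M)}Q(\epsilon).$$

By Theorem 4.1, every query has regret at least $\epsilon GB$. ∎

## B Proof of Theorem 5.1

Set $\delta=1/(8\sqrt{dT})$. The following lemma is proved in Appendix D.

**Lemma B.1.** *Let $f\in\mathcal F^1$, and let $z_*$ be the last point of Zoom$(x,\delta,J)$. Every level uses at most $6d$ cuts. All queried points, including $z_*$, lie within $2\delta$ of $x$. For every $j\le J$,*

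$$\|\hat g^{\,j}-\hat g^{\,J}\|\le2^{-j},\qquad\|\hat g^{\,J}-\nabla f(z_*)\|\le2^{-J}+T^{-1/2}.$$

*Proof of Theorem 5.1(1).* Use groups of $\lfloor\sqrt M\rfloor$ machines. Each group performs

$$b=\lfloor\log_4(3\lfloor\sqrt M\rfloor+1)\rfloor\succeq\ln(2M)$$

cuts per step, so an epoch takes $\tau=\lceil6d/b\rceil$ steps. If $T<\tau$, querying near the origin proves the claim. Otherwise set

$$P=\lfloor T/\tau\rfloor,\qquad J=\lceil\log_2P\rceil,\qquad\eta=P^{-1/2}.$$

There are enough machines because $J+1\le\sqrt M$. Spare machines join group $0$. In epoch $p$, any idle machine of group $j$ queries within $2\delta$ of $x_{\max\{p-j,1\}}$. After epoch $P$, all machines query near the origin.

For the analysis, run all $P$ calls to Zoom to completion. Let $g_p$ be the gradient at the last point of call $p$, and put $y_p=\mathrm{Proj}_{\mathbb B}(-\eta\sum_{q<p}\hat g_q^{\,J})$. Projection is nonexpansive, so Lemma B.1 gives

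$$\|x_p-y_p\|\le\eta\sum_{j\ge0}2^{-j}=2\eta.$$

Let $x^\star$ minimize $f$ on $\mathbb B$. By convexity, the Lipschitz bound and Lemma B.1,

$$f(x_p)-f(x^\star)\le\langle g_p,x_p-x^\star\rangle+4\delta\le\langle\hat g_p^{\,J},y_p-x^\star\rangle+2\eta+2(2^{-J}+T^{-1/2})+4\delta.$$

The standard dual averaging inequality, valid for any sequence of vectors, states that

$$\sum_{p\le P}\langle\hat g_p^{\,J},y_p-x^\star\rangle\le\frac1{2\eta}+\eta\sum_{p\le P}\|\hat g_p^{\,J}\|^2.$$

Since $\|\hat g_p^{\,J}\|\le3$, we obtain $\sum_{p\le P}(f(x_p)-f(x^\star))\preceq\sqrt P$.

Each term of this sum lies in $[0,2]$. Each machine follows the sequence $(x_p)$ to within $2\delta$, with a fixed lag of at most $J$ epochs. Including the final incomplete epoch, the average regret is at most a constant times

$$\frac{\sqrt P+J+1}P+\delta\preceq\sqrt{\frac\tau T}\preceq\frac1{\sqrt T}+\sqrt{\frac d{T\ln(2M)}}.\qquad∎$$

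*Proof of Theorem 5.1(2).* Each machine works alone and completes Zoom before updating, so $x_p=y_p$ and there is no lag. Take $J=\lceil\log_2(2+T/d)\rceil$ and $\tau=6d(J+1)$, and define $P,\eta$ as before. The case $T<\tau$ is again trivial. Otherwise $2^{-J}\le1/P$, and the same calculation gives regret $O(\sqrt{\tau/T})$. ∎

## C Proof of Lemma A.1

### C.1 Two Facts About Cells

Let $U\subseteq\mathbb B$ be a convex body, and let $X\subset\mathbb R^d$ be a finite set with labels $F:X\to\mathbb R$. The *score* of $x\in X$ at $g\in U$ is $\langle g,x\rangle-F(x)$. The *cell* of $x$ is the convex set of all $g\in U$ at which $x$ has strictly the highest score. Equivalently, $g$ lies in this cell exactly when

$$F(x)+\langle g,y-x\rangle<F(y)\quad\text{for all }y\in X\setminus\{x\}.\tag{3}$$

Two distinct points tie only on a hyperplane, so ties have measure zero.

**Lemma C.1 (Prescribing Volumes).** *Let $X$ be nonempty and labelled, let $Y$ be finite and disjoint from $X$, and let $\nu>0$ satisfy $|Y|\nu<\mu(U)$. Then $F$ extends to $X\cup Y$ so that the cell of every $y\in Y$ has measure exactly $\nu$.*

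*Proof.* Let $\phi(g)$ be the highest score among the points of $X$. For $a\in\mathbb R^Y$, define the convex function

$$\Psi(a)=\int_U\max\Big\{\phi(g),\ \max_{y\in Y}\big(\langle g,y\rangle-a_y\big)\Big\}\,d\mu(g)+\nu\sum_{y\in Y}a_y.$$

Put $\alpha=\max\{0,\max_y(-a_y)\}$. Since $U$ is bounded, there is a constant $C$ independent of $a$ such that

$$\Psi(a)\ge(\mu(U)-|Y|\nu)\,\alpha+\nu\sum_y(a_y+\alpha)-C.$$

Both $\alpha$ and all $a_y+\alpha$ are nonnegative, so $\Psi$ is coercive and has a minimizer. Ties have measure zero, so $\Psi$ is differentiable. Its derivative in $a_y$ is $\nu$ minus the measure of the cell of $y$ under the labels $a$. Take $F(y)=a_y$ at a minimizer. ∎

**Lemma C.2 (Large Cells Are Wide).** *If $C\subseteq\mathbb B$ is convex, $\mu(C)>0$ and $v\sim\mu$, then*

$$\Pr\Big[\sup_{g\in C}\langle g,v\rangle\le\tfrac12\Big]\le\frac{(3/4)^d}{\mu(C)}.$$

*Proof.* Let $A$ be the convex set of such $v\in\mathbb B$. For $g\in C$ and $v\in A$, we have $\|(g+v)/2\|^2\le3/4$. The Brunn–Minkowski inequality gives $\sqrt{\mu(A)\mu(C)}\le\mu((A+C)/2)\le(3/4)^{d/2}$. ∎

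### C.2 The Construction

**Step 1: Directions and slabs.** The adversary will fix a direction $v_s\in\mathbb B$ at the end of stage $s$. Define $w_0=0$ and

$$\lambda_s=\lambda(1+1/D)^{(k-s)/2},\qquad w_s=\sum_{j\le s}\lambda_jv_j,$$

$$U_s=\{g\in\mathbb B:\ |\langle g,w_{j-1}\rangle|\le\lambda_j/8\text{ for all }j\le s\}.$$

The sets $\mathbb B=U_1\supseteq\dots\supseteq U_k$ are symmetric and convex. The set $U_s$ is determined before stage $s$ begins. Summing geometric series and using (c),

$$\sum_{j\ge s}\lambda_j^2\le2D\lambda_s^2,\qquad\sum_{j=1}^k\lambda_j^2\le\lambda^2D(e^{k/D}-1)\le\tfrac1{16}.$$

We choose the directions by the method of conditional expectations. All probabilities treat the directions not yet fixed as independent samples from $\mu$.

The uniform measure on the ball satisfies $\mathbb Ee^{\langle\theta,v\rangle}\le e^{\|\theta\|^2/(2d)}$. Fix $g\in\mathbb B$ and $r\in\{s-1,s\}$. Over the draw of $v_{r+1},\dots,v_k$, a Chernoff bound and (a) give

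$$\Pr\big[|\langle g,w_k-w_r\rangle|>\lambda_s/16\big]\le2e^{-d/(1024D)}\le\frac1{50N}.\tag{4}$$

Let

$$E=\{g\in\mathbb B:\ |\langle g,w_k-w_{j-1}\rangle|\le\lambda_j/16\text{ for all }j\le k\}.$$

We keep a list of *bad events*, starting with $\|w_k\|>1$ and $\mu(E)<1/2$. The first has probability at most $1/16$, since $\mathbb E\|w_k\|^2\le1/16$. The second has probability at most $1/25$, since (4) gives $\mathbb E\mu(\mathbb B\setminus E)\le k/(50N)\le1/50$.

Let $\Pi_s$ be the probability, after stage $s$, that some listed event occurs. Let $N_s\le N$ be the number of points labelled by then, with $N_0=0$. We will maintain

$$\Pi_s\le\frac18+\frac{0.6\,N_s}N<1.\tag{5}$$

This holds for $s=0$.

**Step 2: The slabs have enough volume.** Assume (5) after stage $s-1$. Then some choice of the remaining directions has $\|w_k\|\le1$ and $\mu(E)\ge1/2$. Consider that choice.

The set $E$ is symmetric and convex. For $g$ uniform on $E$, the variable $\langle g,w_k\rangle$ is therefore either identically zero or has an even log-concave density supported in $[-1,1]$. In both cases it lies in $[-\lambda/16,\lambda/16]$ with probability at least $\lambda/16$. Every such $g$ belongs to $U_k\subseteq U_s$, by the triangle inequality and $\lambda\le\lambda_j$. Since $U_s$ does not depend on the remaining directions,

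$$\mu(U_s)\ge\lambda/32.\tag{6}$$

**Step 3: Answering queries.** Define

$$\nu_i=\frac\lambda{64k}(3n)^{-i},\qquad\text{so that}\qquad n\sum_{i'>i}\nu_{i'}\le\frac{\nu_i}2\quad\text{for all }i\ge0.\tag{7}$$

During stage $s$, cells are taken inside $U_s$ and relative to *all* points labelled so far. The adversary also holds a function $h_{s-1}$ from the earlier stages, with $h_0=-\infty$. At the start of stage 1, it labels the origin with $F(0)=0$, assigns it the answer $0$, and counts it as a point of stage 1.

At step $i\in[L]$ of stage $s$, let $Y$ be the set of queried points not yet labelled. By (6), $|Y|\nu_i<\mu(U_s)$. Use Lemma C.1 to label $Y$ so that each new cell has measure $\nu_i$. Answer each $y\in Y$ with

$$A(y)=\max\{F(y),\,h_{s-1}(y)\}.$$

A repeated point receives its earlier answer.

Apart from ties, a vector leaves a cell during the stage only by entering a newly created cell. By (7), each point of stage $s$ therefore ends the stage with a cell of measure at least $\nu_L/2$. This includes the origin in stage 1, whose cell retains measure at least $1-\nu_0/2$.

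**Step 4: Choosing the direction and the slopes.** Let $\Delta=N_s-N_{s-1}$. Call $v$ *suitable* if, at the end of stage $s$, the cell of every point of that stage contains a vector $g$ with $\langle g,v\rangle>1/2$. By Lemma C.2 and (b), a sample $v\sim\mu$ is unsuitable with probability at most

$$\Delta\cdot\frac{2(3/4)^d}{\nu_L}\le\frac\Delta{2N}.$$

For suitable $v$, let $\pi(v)$ be the probability that a currently listed bad event occurs given $v_s=v$. For unsuitable $v$, let $\pi(v)=1$. Then

$$\mathbb E\pi(v)\le\Pi_{s-1}+\frac\Delta{2N}<1.$$

Fix $v_s$ with $\pi(v_s)\le\mathbb E\pi(v)$. This direction is suitable. For each point $x$ of stage $s$, choose $g_x$ in its cell with $\langle g_x,v_s\rangle>1/2$, and set

$$\ell_x(z)=F(x)+\langle g_x,z-x\rangle.$$

Add the event $|\langle g_x,w_k-w_s\rangle|>\lambda_s/16$ to the list. By (4), these $\Delta$ events have total probability at most $\Delta/(50N)$. Thus (5) holds after stage $s$.

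**Step 5: Extending the function.** We maintain that $h_s\in\mathcal F^1$ and that $h_s=A$ at all labelled points.

Consider the family consisting of $h_{s-1}$ (omitted if $s=1$) and the functions $\ell_x$ for those points $x$ of stage $s$ with $F(x)>h_{s-1}(x)$. At every labelled point $y$, exactly one member of this family is largest, and its value is $A(y)$:

- If $y$ belongs to stage $s$ and $F(y)>h_{s-1}(y)$, that member is $\ell_y$, by (3).
- Otherwise $h_{s-1}(y)=A(y)\ge F(y)>\ell_x(y)$ for every $\ell_x$ in the family, again by (3).

To preserve differentiability, we combine the family using the smoothed maximum

$$S_\gamma(a)=\mathbb E\max_i(a_i+\gamma\xi_i),$$

where the $\xi_i$ are independent and uniform on $[-1,1]$. This function is convex and continuously differentiable, and its gradient is a probability vector. It is at most $\max_ia_i+\gamma$. It equals $a_i$ whenever $a_i$ exceeds all other coordinates by more than $2\gamma$.

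Let $h_s$ be $S_\gamma$ applied to the family. Choose $0<\gamma\le\lambda/(20k)$ smaller than half of the leading member's margin at each of the finitely many labelled points. Then $h_s\in\mathcal F^1$ and $h_s=A$ at all labelled points. Moreover, $h_s=h_{s-1}$ in a neighborhood of every point from an earlier stage. The adversary ends the stage by revealing the gradients of $h_s$ at the queried points.

Finally, set $f=h_k$. It agrees with every value and gradient that was revealed. Since the algorithm is deterministic, running it on the fixed function $f$ reproduces this interaction.

**Step 6: All answers are nonnegative.** Let $Z$ be the set of $g\in U_k$ at which some labelled point has positive score. Given $g\in Z$, consider the first step at which a point with positive score at $g$ was labelled. All earlier points have nonpositive scores at $g$, and $g$ lies in every $U_s$. Apart from ties, $g$ thus belongs to a cell created at that step. By (7) and (6),

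$$\mu(Z)\le\frac{k\nu_0}2=\frac\lambda{128}<\frac{\mu(U_k)}2.$$

If some label $F(x)$ were negative, $Z$ would contain $\{g\in U_k:\langle g,x\rangle\ge0\}$. By symmetry this set has at least half the measure of $U_k$, a contradiction. Hence $f(x)=A(x)\ge F(x)\ge0$ at every query.

**Step 7: The comparator has negative loss.** After stage $k$ no randomness remains, so $\Pi_k<1$ means that no bad event occurs. In particular, $-w_k\in\mathbb B$. For a point $x$ of stage $s$, we have $g_x\in U_s$, and so

$$\langle g_x,w_k\rangle=\langle g_x,w_{s-1}\rangle+\lambda_s\langle g_x,v_s\rangle+\langle g_x,w_k-w_s\rangle\ge\lambda_s\Big(-\frac18+\frac12-\frac1{16}\Big)\ge\frac\lambda4.$$

Also $\ell_x(0)\le F(0)=0$. This is immediate for $x=0$ and follows from (3) otherwise. Therefore $\ell_x(-w_k)\le-\lambda/4$ for every $x$. The $k$ smoothing operations add at most $\lambda/20$ in total, so

$$f(-w_k)\le-\frac\lambda4+\frac\lambda{20}=-\frac\lambda5.\qquad∎$$

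## D Proof of Lemma B.1

An interval in $[-1,1]$ longer than $1/\sqrt d$ has an image under $u\mapsto\arctan(\sqrt d\,u)$ whose length is bounded below. Each cut at level $0$ at least halves that length, so the algorithm terminates. Since $\delta\le1/2$, all queries lie within $2\delta$ of $x$, and $\|z_*-z_r\|\le2\delta^{r+1}$.

**The box nearly contains the gradient.** Put $g=\nabla f(z_*)$. Suppose cut $r$ acts on coordinate $i$, and let $z_r'=z_r-2\sigma_r\delta^re_i$ be the rejected endpoint. By convexity and the Lipschitz bound,

$$f(z_r')\ge f(z_*)+\langle g,z_r'-z_*\rangle\ge f(z_r)-2\sigma_r\delta^rg_i-4\delta^{r+1}.$$

Since $f(z_r)-f(z_r')=2\sigma_r\delta^ra_r$, this gives $\sigma_r(g_i-a_r)\ge-2\delta$.

A cut with $\sigma_r=1$ either leaves the lower endpoint of $I_i$ unchanged or raises it to at most $a_r$. The case $\sigma_r=-1$ is symmetric. Initially $g_i\in[-1,1]$, so $g_i$ always lies within $2\delta$ of $I_i$. Hence the final box contains a point $\tilde g$ with

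$$\|\tilde g-g\|\le2\delta\sqrt d=\frac1{4\sqrt T},\qquad\text{and so}\qquad\|\tilde g\|^2\le2.$$

The boxes are nested, and the box after level $j$ has diameter at most $2^{-j}$. Both error bounds follow.

**Counting cuts.** Each level after level $0$ uses $d$ cuts. At level $0$, after $r$ cuts on coordinate $i$, the image of $I_i$ has length at most $\pi2^{-r}$. If $|I_i|>1/\sqrt d$ still holds, then $I_i$ has a subinterval of length $1/\sqrt d$ containing $\tilde g_i$. The image of this subinterval has length at least

$$\frac1{1+(\sqrt d\,|\tilde g_i|+1)^2}\ge\frac1{3+2d\tilde g_i^2}.$$

Coordinate $i$ therefore receives at most $1+\log_2(\pi(3+2d\tilde g_i^2))$ cuts. By concavity of the logarithm and $\|\tilde g\|^2\le2$, the total is at most $d(1+\log_2(7\pi))\le6d$. ∎
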